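# Noise-Invariant Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of an online learner's behavior must depend on the noise in its labels. Ben-David, Pál and Shalev-Shwartz [2009] showed that, under bounded stochastic noise, a class of Littlestone dimension $d$ can be learned with $O(d\ln T)$ mistakes against the true labels. We ask for more: with probability $1-\delta$, the learner should make *exactly* the predictions it would have made without noise. We show that a deterministic learner can achieve this for every class of finite Littlestone dimension. The leading term of its mistake bound, including the constant, is the best that any learner can guarantee in terms of $d$. The remaining cost is additive and independent of $T$. For every class we determine this cost, as $\delta\to0$, up to a factor $O(d)$, and we show that in the worst case it is exponential in $d$. For linear separators with margin $\mu$, whose dimension is about $1/\mu^2$, the exponent is only $1/\mu$, up to a logarithmic factor.

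## 1 Introduction

This paper asks whether an online learner can remove label noise from its behavior altogether. On round $t$ the learner receives an instance $x_t$, predicts its label, and is then shown a label $y_t$. The correct label is $h(x_t)$, for an unknown target $h$ in a known class $\mathcal H$. The teacher who supplies $y_t$ errs independently on each round, with an unknown and varying probability of at most $\gamma<1/2$. For example, two clinics may see the same sequence of cases and have them labeled by different fallible annotators. We would like both clinics to make few wrong decisions. We would also like them to make the same decisions, without any coordination.

Without noise, Littlestone [1988] showed that the optimal number of mistakes is a combinatorial parameter, now denoted $\mathrm{Ldim}(\mathcal H)$. Ben-David et al. [2009] introduced the noisy model and gave a learner whose expected number of mistakes against the true labels is $O(\mathrm{Ldim}(\mathcal H)\ln T)$. The learner can thus be far more accurate than its teacher. Wu et al. [2023] extended the model to general noise channels and obtained high-probability bounds. These results control how many mistakes are made, but the rounds on which they are made still depend on the teacher's errors.

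Algorithms that return one canonical answer with high probability are called pseudo-deterministic [Gat and Goldwasser, 2011]. In learning theory, identical outputs are usually obtained by letting two runs share a random seed [Impagliazzo et al., 2022]. Ahmadi et al. [2024] do this for online learning with general independent losses, with regret polynomial in the horizon and in the inverse failure probability. In the PAC model the seed cannot be dropped. Without it, an accurate learner cannot guarantee that any one output has probability above $1/\mathrm{VCdim}(\mathcal H)$ [Chase et al., 2023].

Is a seed needed when only the labels are random? Can the teacher's errors be prevented from affecting even a single prediction? And how many extra mistakes does this cost? To our knowledge these questions have not been considered. Our first contribution is a deterministic learner, for every class of finite Littlestone dimension, whose run on noisy labels coincides with its run on clean labels with high probability. Its coefficient of $\ln T$ is smaller than that of Ben-David et al. [2009], and is optimal in the worst case even among learners with no invariance property.

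Our second contribution is to identify the price of invariance. It is an additive term, governed by how far one can travel inside the class in small steps. This term can be exponential in the Littlestone dimension.

Our third contribution concerns margin-based classes. The general theorem applies to them unchanged. For linear separators, a geometric argument reduces the exponent of the additive term to essentially its square root, which is tight.

### 1.1 Outline of Our Main Results

The horizon $T$ and the bound $\gamma\in(0,1/2)$ are known. The instances and the target are fixed in advance, and the labels are independent with $\Pr[y_t\ne h(x_t)]\le\gamma$. A *mistake* is a round on which the prediction $\hat y_t$ differs from $h(x_t)$. The *clean run* of a deterministic learner is its run on the labels $h(x_1),\dots,h(x_T)$.

We call a deterministic learner *$(\gamma,\delta)$-invariant* if, for every instance sequence, target and such noise,
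$$\Pr[\text{all } T \text{ predictions equal those of the clean run}]\ \ge\ 1-\delta .$$
Let $\mathcal M_{\gamma,\delta}(\mathcal H,T)$ be the least worst-case number of mistakes in the clean run of such a learner.

The bounds involve two quantities besides $\mathrm{Ldim}(\mathcal H)$, both defined formally in Section 2. The first is the least number $N$ of experts that can simulate $\mathcal H$ for $T$ rounds. It satisfies
$$\ln N\le\min\{\ln|\mathcal H|,\ \mathrm{Ldim}(\mathcal H)\ln(T+1)\}.$$
The second is the *stretch* $\kappa(\mathcal H)$. It is the supremum, over chains of hypotheses, of the Hamming distance between the two ends divided by the size of the largest step. We show that $\kappa(\mathcal H)\le 2^{O(\mathrm{Ldim}(\mathcal H))}$. We also use the notation
$$I_\gamma=(1-2\gamma)\ln\frac{1-\gamma}{\gamma},\qquad \ell=\frac{\ln(1/(2\delta))}{\ln(1/(2\gamma))}.$$

**Invariance at the optimal rate.** Our main result is constructive. The algorithm is given in Section 3.

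**Theorem 1.** *Let $\mathcal H$ have Littlestone dimension $1\le d<\infty$, and let $\varepsilon,\delta\in(0,1)$. For every $T$,*
$$\mathcal M_{\gamma,\delta}(\mathcal H,T)\ \le\ (1+\varepsilon)\frac{\ln N}{I_\gamma}\ +\ C\,\kappa(\mathcal H)\,d\Big(d^3+\ln\frac1\delta\Big),$$
*where $C$ depends only on $\gamma$ and $\varepsilon$.*

For comparison, Theorem 3 of Ben-David et al. [2009] bounds the expected number of mistakes of a non-invariant learner by $d\ln T/(1-2\sqrt{\gamma(1-\gamma)})$. We have $I_\gamma\ge4(1-2\sqrt{\gamma(1-\gamma)})$, so our leading term is smaller by a factor of at least $4/(1+\varepsilon)$. On noisy labels our bound holds with probability $1-\delta$, whereas theirs is in expectation.

The leading term cannot be improved, even without invariance. Let $\mathcal H_d$ be the class of indicators of $d$-element subsets of an infinite domain. It has Littlestone dimension $d$.

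**Theorem 2.** *Fix $d$, $\gamma$ and $\varepsilon\in(0,1)$. For every learner, possibly randomized, there are $T$ instances and a target in $\mathcal H_d$ on which, under noise of rate exactly $\gamma$, it makes at least $d\lfloor(1-\varepsilon)\ln T/I_\gamma\rfloor$ mistakes with probability $1-o(1)$ as $T\to\infty$. Consequently, for every fixed $\delta\in(0,1)$,*
$$\mathcal M_{\gamma,\delta}(\mathcal H_d,T)=(1+o(1))\,\frac{d\ln T}{I_\gamma}.$$

**The price of invariance.** The dependence on the stretch is necessary for every class.

**Theorem 3.** *Let $1\le\mathrm{Ldim}(\mathcal H)<\infty$. For all sufficiently small $\delta$ and all $T\ge\kappa(\mathcal H)\ell$,*
$$\mathcal M_{\gamma,\delta}(\mathcal H,T)\ \ge\ \kappa(\mathcal H)\,\ell/3 .$$
*Furthermore, for every $d\ge1$ there is a class of Littlestone dimension $d$, with fewer than $2^{d+1}$ hypotheses, for which $\mathcal M_{\gamma,\delta}\ge2^{d-2}\ell$ whenever $\delta<\gamma$ and $T\ge2^{d+1}\ell$.*

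For fixed $\gamma$, the coefficient of $\ln(1/\delta)$ therefore lies between $\Omega(\kappa)$ and $O(\kappa d)$, and its worst-case value is $2^{\Theta(d)}$. On the class in the second part, the non-invariant learner of Ben-David et al. makes only $O(d)$ expected mistakes.

**Margin-based bounds.** Let $\mathcal L_\mu$ be the class of linear separators with margin $\mu\in(0,1]$. Instances $x$ and weight vectors $w$ lie in the unit ball of an infinite-dimensional real Hilbert space, and the target satisfies $|\langle w,x_t\rangle|\ge\mu$ on all rounds. The Perceptron bound [Novikoff, 1962] gives $\mathrm{Ldim}(\mathcal L_\mu)\le1/\mu^2$, and hence a stretch of at most $2^{O(1/\mu^2)}$. The true value is much smaller.

**Theorem 4.** *Let $n_\mu=2^{\lfloor(1/\mu-1)/2\rfloor}-1$. Then $n_\mu\le\kappa(\mathcal L_\mu)\le2\,(160/\mu^2)^{1+16/\mu}$.*

**Corollary 5.** *Let $\mu\le1/3$, $\delta<\gamma$ and $\varepsilon\in(0,1)$. For every $T$,*
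$$\mathcal M_{\gamma,\delta}(\mathcal L_\mu,T)\le(1+\varepsilon)\frac{\ln(T+1)}{\mu^2I_\gamma}+C\,(1/\mu)^{O(1/\mu)}\ln\frac1\delta ,$$
*where $C$ depends only on $\gamma$ and $\varepsilon$. Additionally, $\mathcal M_{\gamma,\delta}(\mathcal L_\mu,T)\ge n_\mu\ell/4$ as soon as $T\ge n_\mu\ell$.*

## 2 Background: Littlestone's Dimension and the Stretch of a Class

To cover margin-based classes from the start, we allow hypotheses to be partial, as in Alon et al. [2021]. That is, $f(x)$ is $0$, $1$ or undefined. The target is always defined on all $T$ instances. We write $[t]=\{1,\dots,t\}$ and $V_{x,y}=\{f\in V:f(x)=y\}$.

Consider a full binary tree whose internal nodes are labeled by instances, with the two edges below each node labeled $0$ and $1$. A root-to-leaf path is *realized* by $V$ if some $f\in V$ gives each instance on the path the label of the edge taken. The tree is *shattered* if all its paths are realized. $\mathrm{Ldim}(V)$ is the largest depth of a shattered tree, and $\mathrm{Ldim}(\emptyset)=-1$. Joining two trees under a new root shows that, for nonempty $V$ of finite dimension,
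$$\text{at most one of } V_{x,0},\,V_{x,1}\text{ has dimension }\mathrm{Ldim}(V). \tag{1}$$

An *expert* is a rule that maps $x_1,\dots,x_t$ to a bit $e_t$. A set of experts *simulates* $\mathcal H$ for $T$ rounds if, for all $x_1,\dots,x_T$ and every $f\in\mathcal H$ defined on them, some expert has $e_t=f(x_t)$ for all $t$. Let $N$ be the least size of such a set.

**Lemma 6** (Ben-David et al., 2009, Lemma 12). *If $\mathrm{Ldim}(\mathcal H)=d$, then $N\le\sum_{j\le d}\binom Tj\le(T+1)^d$.*

Their experts maintain the subclass consistent with their own past answers. Each answers with the label that leaves the larger dimension, except on at most $d$ prescribed rounds. The argument uses only (1), so it applies to partial hypotheses too.

We need two consequences. On any $n$ instances, $\mathcal H$ induces at most $(n+1)^d$ vectors in $\{0,1\}^n$. In any tree of depth $n$, it realizes at most $\sum_{j\le d}\binom nj$ paths, since each expert follows a single path.

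**Definition 7** (Stretch). *Fix a finite sequence of instances, with repetitions allowed, and consider the label vectors of the hypotheses that are defined on all of them. Let $\mathrm{dist}$ be the Hamming distance. For an integer $m\ge1$, an $m$-chain is a sequence $v_0,\dots,v_L$ of these vectors with $\mathrm{dist}(v_{j-1},v_j)\le m$ for all $j$. Two vectors are in the same $m$-component if an $m$-chain joins them. The stretch $\kappa(\mathcal H)$ is the supremum of $\mathrm{dist}(v_0,v_L)/m$ over all instance sequences, all $m$ and all $m$-chains.*

Thus distinct $m$-components are more than $m$ apart, and each has diameter at most $\kappa(\mathcal H)m$. Thresholds on $n$ points have stretch $n$.

For total classes, the finiteness assertion in the next lemma can also be derived from the existence of large "good" sets in stable graphs [Malliaris and Shelah, 2014]. We give a direct proof with a single exponential bound.

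**Lemma 8.** *If $1\le d=\mathrm{Ldim}(\mathcal H)<\infty$, then $1\le\kappa(\mathcal H)\le2\cdot10^{4d}$.*

*Proof.* An instance that receives both labels gives $\kappa\ge1$. Let $n=4d$, and suppose that some $m$-component has diameter at least $2\cdot10^nm$. From any of its vectors $v$, an $m$-chain leads to a vector at distance at least $10^nm$. So for each $j\in[n]$ the component contains a vector $v^{(j)}$ with
$$(10^j-1)m\le\mathrm{dist}(v,v^{(j)})\le10^jm.$$

Assign vectors of the component to the nodes of a full binary tree of depth $n$. The root gets any vector. The children of a node of height $j$ with vector $v$ get $v$ and $v^{(j)}$. Independently for each internal node, choose a uniformly random coordinate on which its two children differ. Label the node by the corresponding instance, and label the edge to each child by that child's value at this coordinate.

The vector at a leaf is within distance $\sum_{i=1}^{j-1}10^im\le(10^j-1)m/9$ of the vector at its ancestor of height $j-1$. It therefore agrees with the edge taken at height $j$ with probability at least $8/9$, independently over $j$. The expected number of realized paths is thus at least $(16/9)^n$.

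On the other hand, this number is at most $\sum_{j\le d}\binom nj\le3^d(4/3)^n$. Hence $(4/3)^{4d}\le3^d$, which is false. ∎

## 3 Noise-Invariant Online Learnability

In this section we prove Theorem 1. The learner works in phases and uses a fixed predictor within each phase. It reads the labels only through tests of the form "was I wrong on nearly all rounds of the set $S$?" A positive answer ends the phase.

Section 3.1 shows that the stretch makes any one such test reliable. The main difficulty is the number of tests. A union bound over all of them would multiply $\ln T$ by $\kappa(\mathcal H)$. In Section 3.2 we choose the tests so that, whatever the target is, only a few of them are close calls.

Throughout, $\kappa=\kappa(\mathcal H)$ and
$$\alpha=\frac\varepsilon4,\quad \rho=(1-\alpha)(1-2\gamma),\quad \lambda=\frac{1-\gamma}\gamma,\quad c=\rho\ln\lambda=(1-\alpha)I_\gamma,\quad c_0=\alpha(1-2\gamma)^2 .$$
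Since $\ln\lambda\ge2(1-2\gamma)$, we have $c\ge c_0$. Two positive integers $m$ and $\Delta$ will be chosen in Section 3.4.

### 3.1 A Test for a Single Set of Rounds

For a set $S$ of rounds, let $\mathcal H|_S\subseteq\{0,1\}^S$ be the set of label vectors induced on $(x_s)_{s\in S}$. Like the learner of Wu et al. [2023], the following test is built from pairwise comparisons.

> **Algorithm 1** $\mathrm{Test}(S,z)$
>
> **input:** a set of rounds $S$; a vector $z\in\mathcal H|_S$; the observed labels $y=(y_s)_{s\in S}$
>
> call $v\in\mathcal H|_S$ *plausible* if, for all $v'\in\mathcal H|_S$,
> $$\mathrm{dist}(y,v')-\mathrm{dist}(y,v)\ge\rho\,(\mathrm{dist}(v,v')-m)$$
> **accept** if the $m$-component of $z$ in $\mathcal H|_S$ contains a plausible vector; otherwise **reject**

**Lemma 9.** *Fix $S$ and $z$. Let $v^*$ be the target's label vector on $S$, and let $u=\mathrm{dist}(v^*,z)$.*

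*(a) On clean labels the test accepts if $u=0$ and rejects if $u>\kappa m$.*

*(b) Its answers on noisy and clean labels differ with probability at most $(|S|+1)^d e^{-c_0m}$.*

*(c) On noisy labels it accepts with probability at most $(|S|+1)^d e^{-c(u-\kappa m-m)}$.*

*Proof.* If two vectors are plausible, adding their inequalities shows that their distance is at most $m$. So whenever $v^*$ is plausible, the test accepts exactly when $v^*$ is in the component of $z$. On clean labels $v^*$ is plausible, which proves (a).

Let $v$ be at distance $k$ from $v^*$. Then $Z_v=\mathrm{dist}(y,v)-\mathrm{dist}(y,v^*)$ is a sum of $k$ independent signs, each negative with probability at most $\gamma$. For $k\ge1$, Hoeffding's inequality gives
$$\Pr[Z_v<\rho(k-m)]\le\exp\Big(-\frac{(\alpha(1-2\gamma)k+\rho m)^2}{2k}\Big)\le e^{-2\alpha(1-2\gamma)\rho m}\le e^{-c_0m}.$$
Summing over $v$ bounds the probability that $v^*$ is not plausible, which proves (b).

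Finally, $\mathbb E[\lambda^{-Z_v}]\le(\gamma\lambda+(1-\gamma)/\lambda)^k=1$. If $v$ is plausible then $-Z_v\ge\rho(k-m)$, which by Markov's inequality has probability at most $e^{-c(k-m)}$. Every $v$ in the component of $z$ has $k\ge u-\kappa m$. Summing over these $v$ proves (c). ∎

### 3.2 Choosing the Sets to Test

Suppose that many candidate sets share a common core. We would like to test the core first, since a negative answer for the core makes the larger sets easy to reject. This resembles the replacement of a sunflower by its kernel [Razborov, 1985]; see Fox et al. [2023] for sunflowers in Littlestone classes. We implement it with a score that rewards a set for the Littlestone dimension of the hypotheses that explain it. Comparing the dimensions of nested, nearly consistent subclasses is an idea we take from Ghazi et al. [2021].

Fix $N$ experts that simulate $\mathcal H$. Given the learner's predictions, define for a hypothesis $f$ and an expert $e$
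$$D_t(f)=\{s\le t:f(x_s)=1-\hat y_s\},\qquad D_t(e)=\{s\le t:e_s=1-\hat y_s\}.$$
The set of all the learner's mistakes is $D=D_T(h)$. Put
$$a=(\kappa+2)m+1,\qquad \theta_i=ad+i\,(10\kappa m+1).$$

**Definition 10** (Score and simple sets). *Let $S$ be a set of rounds and let $t=\max S$, with $\max\emptyset=0$. A hypothesis or expert $f$ explains $S$ if it is defined on the first $t$ rounds, $S\subseteq D_t(f)$ and $|D_t(f)|\le\Delta$. Let $V(S)$ be the set of hypotheses that explain $S$, let $r(S)=\mathrm{Ldim}(V(S))$, and let $\pi(S)$ be the fraction of the experts that explain $S$. The score of $S$ is*
$$\sigma(S)=|S|+\frac1c\ln\pi(S)+a\,r(S),$$
*with $\ln 0=-\infty$. For $0\le i\le4d$, the set $S$ is $i$-simple if $V(S)\neq\emptyset$ and $S=D_t(f_1)\cap\dots\cap D_t(f_j)$, where $f_1,\dots,f_j\in\mathcal H$ are defined on the first $t$ rounds and*
$$1\le j\le r(S)+1+4d-i .$$
*A set is simple if it is $0$-simple.*

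These notions depend only on the instances and predictions up to round $\max S$, so the learner can evaluate them. An $i$-simple set is $i'$-simple for all $i'\le i$, and has at most $\Delta$ elements.

If $K\subseteq S$, whatever explains $S$ also explains $K$. Hence $V(K)\supseteq V(S)$, $\pi(K)\ge\pi(S)$, and
$$\sigma(S)\le\sigma(K)+|S\setminus K|. \tag{2}$$

**Lemma 11.** *Let $S$ be $i$-simple. Then every prefix $S\cap[t']$ is $i$-simple. If $i\ge1$, then $S\cap D$ is $(i-1)$-simple. If $r(S\cap D)>r(S)$, then $S\cap D$ is $i$-simple.*

*Proof.* Write $S=\bigcap_jD_t(f_j)$. A prefix $K$ equals $\bigcap_jD_{\max K}(f_j)$, and $r(K)\ge r(S)$. The set $K=S\cap D$ has a representation of the same form with the one extra hypothesis $h$. The extra hypothesis is allowed if $i$ decreases or $r$ increases. ∎

Let $R=(2^d\Delta+1)^{7d^2}$. The following counting bounds depend on $T$ only through $\Delta$.

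**Lemma 12.** *(a) If $|U|\le2^d\Delta$, there are at most $R$ distinct sets $S\cap U$ with $S$ simple.*

*(b) For every $K$, there are at most $R$ simple sets $S\supseteq K$ with $r(S)=r(K)$.*

*(c) For every $K$, the sum of $\pi(S)$ over the simple sets $S\supseteq K$ is at most $R\,\pi(K)$.*

*Proof.* (a) The set $S\cap U$ is determined by the prefix $U\cap[\max S]$ and by the label vectors of $5d+1$ hypotheses, not necessarily distinct, on that prefix. By Lemma 6 there are at most $(|U|+1)^{1+d(5d+1)}\le R$ possibilities.

(b) We may assume that such sets exist. Let $U$ be their union, and let $S^*$ be one of them with the largest maximum, $t^*$. Choose $2^{r(K)}$ hypotheses in $V(S^*)\subseteq V(K)$ that shatter a tree of depth $r(K)$. Each is defined on the rounds $[t^*]\supseteq U$ and disagrees with the learner on at most $\Delta$ of them.

Suppose that $|U|>2^d\Delta$. Then all the chosen hypotheses agree with the learner on some round $s\in U$, so $V(K)_{x_s,\hat y_s}$ has dimension $r(K)$. But $s$ belongs to one of the sets $S$, and so $V(K)_{x_s,1-\hat y_s}\supseteq V(S)$ also has dimension $r(K)$. This contradicts (1). Hence $|U|\le2^d\Delta$, and (a) applies because each $S$ equals $S\cap U$.

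(c) An expert $e$ that explains $S$ also explains $K$. Every set that $e$ explains lies within the first $\Delta$ elements of $D_T(e)$, so by (a) it explains at most $R$ simple sets. Averaging over the experts proves the claim. ∎

### 3.3 The Algorithm and Its Clean Run

An accepted test does not reveal any single label with certainty. The learner therefore keeps a weighted collection of subclasses, one for each way of guessing, and lets them vote, in the manner of Auer and Long [1999]. Let $\omega(V)=2^{\mathrm{Ldim}(V)}$ for $V\neq\emptyset$, and let $\omega(\emptyset)=0$.

> **Algorithm 2** Noise-Invariant Online Learning
>
> **input:** a class $\mathcal H$; $N$ experts that simulate it; parameters $\gamma,\varepsilon,m,\Delta$
>
> **initialize:** phase $i=1$; $Q_1$ is the distribution on subclasses concentrated on $\mathcal H$
>
> **for** $t=1,2,\dots,T$
>
> 1. receive $x_t$ and predict $\hat y_t=\arg\max_{y\in\{0,1\}}\mathbb E_{V\sim Q_i}[\omega(V_{x_t,y})]$, breaking ties toward $0$
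> 2. receive $y_t$
> 3. **if** $i\le4d$, run $\mathrm{Test}(S,(1-\hat y_s)_{s\in S})$ for every $i$-simple $S$ with $\max S=t$ and $\sigma(S)\ge\theta_i$
> 4. **if** some test accepts, complete the phase:
>    - let $S$ be the lexicographically first accepted set, and let $S'$ consist of its rounds in phase $i$
>    - let $Q_{i+1}$ be the law of $V_{x_s,1-\hat y_s}$, for independent $V\sim Q_i$ and uniform $s\in S'$
>    - increase $i$ by one

The distributions $Q_i$ have finite support and are stored explicitly, so the algorithm is deterministic. In step 3 the tested vector lies in $\mathcal H|_S$ because $V(S)\ne\emptyset$. Its distance from the target's vector is $|S\setminus D|$.

For the rest of Section 3, the sets, scores and phases are those of the clean run. Let $t_0=0$. For a phase $i$ that is reached, let $t_i$ be the round on which it is completed, or $T$ if it is never completed.

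**Lemma 13.** *Let $i=0$, or let $i\le4d$ be a phase that is reached. Every $i$-simple set $K\subseteq D\cap[t_i]$ has $\sigma(K)<\theta_i+1$.*

*Proof.* We use induction on $i$. For $i=0$ we have $K=\emptyset$ and $\sigma(K)=ad=\theta_0$.

For $i\ge1$, the prefix $K'=K\cap[t_i-1]$ is $i$-simple, and by (2) it suffices to show that $\sigma(K')<\theta_i$. If $K'\subseteq[t_{i-1}]$, this follows from the induction hypothesis. Otherwise $t_{i-1}<\max K'<t_i$. If $\sigma(K')$ were at least $\theta_i$, then $K'$ would be tested on round $\max K'$ and accepted by Lemma 9(a). The phase would then end before round $t_i$, a contradiction. ∎

**Lemma 14.** *The clean run completes fewer than $4d$ phases. It makes fewer than $\Delta$ mistakes, provided that*
$$\Delta\ge\frac{\ln N}{c}+\theta_{4d}+1. \tag{3}$$

*Proof.* Suppose that phase $i\le4d$ is completed with the set $S$. By Lemma 9(a), $|S\setminus D|\le\kappa m$. By Lemma 11, the set $K=S\cap D\cap[t_{i-1}]$ is $(i-1)$-simple. So (2) and Lemma 13 give
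$$|S\setminus K|\ge\sigma(S)-\sigma(K)>\theta_i-\theta_{i-1}-1=10\kappa m .$$
Now $S\setminus K$ is the disjoint union of $S\setminus D$ and $S'\cap D$. Hence $|S'\cap D|>9\kappa m\ge9|S'\setminus D|$, and therefore
$$\Pr_{V\sim Q_{i+1}}[h\in V]\ge\tfrac9{10}\Pr_{V\sim Q_i}[h\in V].$$

By (1), $\omega(V_{x,0})+\omega(V_{x,1})\le\frac32\omega(V)$. For every $s\in S'$, the label $1-\hat y_s$ received at most half of the vote under $Q_i$. Thus
$$\mathbb E_{Q_{i+1}}[\omega(V)]\le\tfrac34\,\mathbb E_{Q_i}[\omega(V)].$$
Since $\omega(V)\ge1$ whenever $h\in V$, after $k$ completed phases we have $(9/10)^k\le(3/4)^k2^d$. As $(6/5)^4>2$, this forces $k<4d$.

It follows that the last phase has an index $i\le4d$ and $t_i=T$. Suppose that $|D|\ge\Delta$, and let $K$ consist of the first $\Delta$ elements of $D$. Then $K=D_{\max K}(h)$ is explained by $h$ and by at least one expert. So $K$ is $i$-simple and $\sigma(K)\ge\Delta-(\ln N)/c\ge\theta_i+1$, contradicting Lemma 13. ∎

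### 3.4 The Noisy Run

**Lemma 15.** *If (3) holds, the noisy run differs from the clean run with probability at most $8dR^3e^{-c_0m}$.*

*Proof.* The tests performed in the clean run form a fixed list, independent of the noise. Say that a test on this list *fails* if its answers on the noisy and clean labels differ. The algorithm reads labels only through its tests. So if no test fails, induction on $t$ shows that the two runs coincide.

Fix a phase $i$, and group its tests according to the set $K=S\cap D$. Since $|D|<\Delta$, Lemma 12(a) shows that there are at most $R$ groups. Fix one group. Each of its sets satisfies $r(S)\le r(K)$ and $(|S|+1)^d\le R$.

First consider the tests with $r(S)=r(K)$. By Lemma 12(b) there are at most $R$ of them. By Lemma 9(b), their failure probabilities sum to at most $R^2e^{-c_0m}$.

Next consider a test with $r(S)<r(K)$. By Lemma 11, the set $K\subseteq D\cap[t_i]$ is $i$-simple. So Lemma 13 gives $\sigma(K)<\theta_i+1\le\sigma(S)+1$. Note that $\pi(S)>0$, because $\sigma(S)\ge\theta_i$. Expanding the two scores and using $r(K)-r(S)\ge1$, we obtain
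$$|S\setminus D|\ >\ a-1+\frac1c\ln\frac{\pi(K)}{\pi(S)}\ =\ (\kappa+2)m+\frac1c\ln\frac{\pi(K)}{\pi(S)} .$$
In particular $|S\setminus D|>\kappa m$, so the test rejects on clean labels. By Lemma 9(c), it fails with probability at most $Re^{-cm}\pi(S)/\pi(K)$. By Lemma 12(c), these probabilities sum to at most $R^2e^{-cm}\le R^2e^{-c_0m}$.

Summing over the two cases, at most $R$ groups and at most $4d$ phases proves the lemma. ∎

*Proof of Theorem 1.* Given $\Delta$, let $m=\lceil c_0^{-1}\ln(8dR^3/\delta)\rceil$. By Lemmas 14 and 15, it remains to find $\Delta$ that satisfies (3) and is at most the claimed bound.

There is $C_1\ge1$, depending only on $\gamma$ and $\varepsilon$, such that $m\le C_1(d^3+\ln\frac1\delta+d^2\ln\Delta)$. Hence
$$\theta_{4d}+1\le49\kappa dm\le B+A\ln\Delta,\qquad\text{where } A=49C_1\kappa d^3,\quad B=49C_1\kappa d\Big(d^3+\ln\frac1\delta\Big).$$
Since $A\ln\Delta\le\alpha\Delta+A\ln(A/\alpha)$, condition (3) holds for
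$$\Delta=\Big\lceil\frac1{1-\alpha}\Big(\frac{\ln N}c+B+A\ln\frac A\alpha\Big)\Big\rceil .$$
The coefficient of $\ln N$ is $(1-\alpha)^{-2}/I_\gamma\le(1+\varepsilon)/I_\gamma$. By Lemma 8, $\ln(A/\alpha)=O(d)$. The other terms are therefore $O(\kappa d(d^3+\ln\frac1\delta))$, with constants depending only on $\gamma$ and $\varepsilon$. ∎

## 4 Two Lower Bounds

Ben-David et al. [2009] proved a lower bound of order $d\ln T$ for $\mathcal H_d$. We obtain the exact constant by a change of measure, of the kind used in change detection [Lai, 1998].

*Proof of Theorem 2.* Let $k=\lfloor(1-\varepsilon)\ln T/I_\gamma\rfloor$ and $n=\lfloor T/(dk)\rfloor$. Take $d$ disjoint groups of $n$ points and present each point $k$ times. Any remaining rounds are ignored. The target is the indicator of one uniformly random point from each group, chosen independently.

Let $W$ be the set of points on which the learner ever predicts $1$. If it makes fewer than $dk$ mistakes, then $W$ contains a chosen point and $|W|\le2dk$.

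Fix a group, and fix the choices in the other groups. Let $P_j$ be the law of the run when the $j$th point of this group is chosen. Let $P_0$ be the law when all points of this group have true label $0$. Let $E_j$ be the event that $W$ contains the $j$th point and $|W|\le2dk$. Then $\sum_jP_0(E_j)\le2dk$.

Under $P_j$, the log-likelihood ratio $\ln(dP_j/dP_0)$ is a sum of $k$ bounded i.i.d. terms with mean $I_\gamma$. It exceeds $(1+\varepsilon)kI_\gamma$ with probability $o(1)$, uniformly over learners. Hence $P_j(E_j)\le o(1)+T^{1-\varepsilon^2}P_0(E_j)$, and
$$\frac1n\sum_{j=1}^nP_j(E_j)\le o(1)+\frac{2dk\,T^{1-\varepsilon^2}}n=o(1).$$
Summing over the $d$ groups proves the first claim for a random target, and therefore for some fixed target.

For an invariant learner and large $T$, the event of making at least $dk$ mistakes must intersect the event that the run equals the clean run. So the clean run also makes at least $dk$ mistakes. The second claim now follows from Theorem 1, since $\varepsilon$ is arbitrary. ∎

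The second lower bound rests on the fact that an invariant learner must treat nearby targets identically.

**Lemma 16.** *Suppose that $\mathcal H$ has an $m$-chain whose ends are at distance $n\ge1$. If $k$ is a positive integer with $km<\ell$ and $kn\le T$, then $\mathcal M_{\gamma,\delta}(\mathcal H,T)\ge kn/2$.*

*Proof.* Keep only the $n$ coordinates on which the ends differ, and present each of the corresponding instances $k$ times. Fill any later rounds by repeating an instance, and consider only the first $kn$ rounds. Let the noise rate be exactly $\gamma$.

The true labels of two consecutive members of the chain differ on some number $j\le km$ of these rounds. Each of the $2^j$ label patterns on those rounds has probability at least $\gamma^j$ under both targets. So the two laws of the labels have total variation distance at most $1-(2\gamma)^{km}<1-2\delta$.

If the two clean runs had different predictions, the event of reproducing the first would have probability at least $1-\delta$ under one law and at most $\delta$ under the other. This is impossible, so all members of the chain have the same clean predictions. The two ends have opposite labels on all $kn$ rounds, so one of them incurs at least $kn/2$ mistakes. ∎

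*Proof of Theorem 3.* Fix an $m$-chain whose ends are at distance $n\ge0.9\kappa m$. Let $\delta$ be small enough that $\ell\ge4m$, and let $k$ be the largest integer with $km<\ell$. Then $km\ge3\ell/4$ and $kn\le\kappa\ell\le T$. Lemma 16 gives at least $kn/2\ge\kappa\ell/3$ mistakes.

For the second part, take the $n+1$ thresholds on $n=2^{d+1}-2$ points. Their Littlestone dimension is $\lfloor\log_2(n+1)\rfloor=d$, and they form a $1$-chain with ends at distance $n\ge2^d$. If $\delta<\gamma$ then $\ell>1$, so the largest integer $k<\ell$ is at least $\ell/2$. Lemma 16 gives the claim. ∎

## 5 Margin-based hypothesis classes

A real-valued hypothesis $f$ and a margin $\mu$ define a partial hypothesis. It equals $1$ where $f\ge\mu$, equals $0$ where $f\le-\mu$, and is undefined elsewhere. The dimension of the resulting class is the margin-based dimension $\mathrm{Ldim}_\mu$ of Ben-David et al. [2009]. Theorem 1 thus applies in the setting of their Theorem 5. It remains to estimate the stretch of linear separators.

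Fix instances $x_1,\dots,x_n$ and an $m$-chain $v_0,\dots,v_L$, realized with margin $\mu$ by $w_0,\dots,w_L$. For a nonempty $A\subseteq[n]$, let $\bar x_A$ be the mean of $(x_s)_{s\in A}$, and let $x_A$ be the point of least norm in their convex hull. For an interval $J\subseteq\{0,\dots,L\}$, let $w_J$ be the point of least norm in the convex hull of $(w_j)_{j\in J}$. Recall that if $p$ is the point of least norm in a convex set that contains $q$, then
$$\|q\|^2\ge\|p\|^2+\|q-p\|^2. \tag{4}$$

**Definition 17** (Crossing). *A pair $(A,J)$ is a crossing if some $v_j$ with $j\in J$ is identically $0$ on $A$, and another is identically $1$ on $A$. Its energy is $\|x_A\|^2+\|w_J\|^2\in[0,2]$.*

We use an energy increment argument. Tracking the weight vectors alone, as in the Perceptron analysis, suggests increments of order $\mu^2$. Tracking the instances as well gives increments of order $\mu$.

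**Lemma 18.** *Let $k=\lceil4/\mu\rceil$ and $G=32k/\mu$. If $(A,J)$ is a crossing with $|A|\ge Gm$, then there is a crossing $(A',J')$ with $|A'|\ge|A|/G$ whose energy is larger by at least $\mu/8$.*

*Proof.* All counts and distances in this proof are taken on the coordinates in $A$. Let $\tau=\mu|A|/(16k)=2|A|/G$. Then $m\le\tau\le|A|/(2k)$.

Walk within $J$ from the all-zero vector to the all-one vector. For $0\le i\le k$, let $j_i$ be the first index on this walk whose vector has at least $i|A|/k$ ones. That vector has fewer than $i|A|/k+m$ ones. So for $1\le i\le k$ the set
$$A_i=\{s\in A: v_{j_{i-1}}(s)=0,\ v_{j_i}(s)=1\}$$
has size at least $|A|/k-m\ge|A|/(2k)$.

For each $0\le i\le k$, one of the two constant vectors is at distance at least $|A|/2$ from $v_{j_i}$. Walk from $j_i$ toward it until the distance from $v_{j_i}$ is first at least $\tau$, and let $J_i\subseteq J$ be the interval traversed. Every vector indexed by $J_i$ is within distance $2\tau$ of $v_{j_i}$. The two end vectors of $J_i$ differ on at least $\tau$ coordinates, and at least half of these change in the same direction. This gives a crossing $(A_i',J_i)$ with $A_i'\subseteq A$ and $|A_i'|\ge\tau/2=|A|/G$.

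Let $1\le i\le k$. For $j\in J_i$, the vector $v_j$ is $0$ on at most a fraction $2\tau/|A_i|\le\mu/4$ of $A_i$. Hence $\langle w_j,\bar x_{A_i}\rangle\ge(1-\mu/4)\mu-\mu/4\ge\mu/2$. In the same way, $\langle w_j,\bar x_{A_i}\rangle\le-\mu/2$ for $j\in J_{i-1}$. Taking convex combinations gives
$$\langle w_{J_i}-w_{J_{i-1}},\bar x_{A_i}\rangle\ge\mu .$$
Let $\xi$ be the largest of all the distances $\|w_{J_i}-w_J\|$ and $\|\bar x_{A_i}-x_A\|$. Summing over $i$ and telescoping,
$$k\mu\le\langle w_{J_k}-w_{J_0},x_A\rangle+\sum_{i=1}^k\langle w_{J_i}-w_{J_{i-1}},\bar x_{A_i}-x_A\rangle\le2+2k\xi^2 .$$
Thus $\xi^2\ge\mu/2-1/k\ge\mu/4$.

If $\xi=\|w_{J_i}-w_J\|$ for some $i$, then $(A_i',J_i)$ is the required crossing, by (4) and $\|x_{A_i'}\|\ge\|x_A\|$.

Otherwise, by (4), some $z=\bar x_{A_i}$ has $\|z\|^2\ge\|x_A\|^2+\mu/4$. Let
$$A'=\{s\in A_i:\langle x_s,z\rangle\ge\|z\|^2-\mu/16\}.$$
Over $A_i$, the numbers $\langle x_s,z\rangle$ are at most $1$ and have mean $\|z\|^2$. Since $\|z\|^2-\mu/16\ge0$, it follows that $\|z\|^2\le|A'|/|A_i|+\|z\|^2-\mu/16$. Hence $|A'|\ge\mu|A_i|/16\ge|A|/G$. Moreover,
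$$\|x_{A'}\|^2\ge2\langle x_{A'},z\rangle-\|z\|^2\ge\|z\|^2-\mu/8\ge\|x_A\|^2+\mu/8 .$$
So $(A',J)$ is the required crossing. ∎

*Proof of Theorem 4.* Let $q=\lfloor16/\mu\rfloor+1$, and suppose that the ends of the chain are at distance at least $2G^qm$. At least half of the differing coordinates change in the same direction, which gives a crossing with $|A|\ge G^qm$. We can then apply Lemma 18 $q$ times, and the energy rises above $2$, which is impossible. Since $G\le160/\mu^2$, the upper bound follows.

For the lower bound we use the known fact that thresholds on $n$ points can be realized with margin of order $1/\log n$ [Forster et al., 2003]. Here is the standard dyadic construction. Let $k=\lfloor(1/\mu-1)/2\rfloor$, and view $i,j\in\{0,\dots,2^k-1\}$ as $k$-bit strings. Take one coordinate for each string $p$ of length less than $k$. Let $a_i$ indicate the strings $p$ such that $i$ begins with $p0$, and let $b_j$ indicate the strings $p$ such that $j$ begins with $p1$. Then $\langle a_i,b_j\rangle$ is $1$ if $i<j$ and $0$ otherwise. The vectors
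$$x_i=\frac{(\sqrt2\,a_i,\,1)}{\sqrt{2k+1}},\qquad w_j=\frac{(\sqrt2\,b_j,\,-1)}{\sqrt{2k+1}}$$
lie in the unit ball. Their inner product has absolute value $1/(2k+1)\ge\mu$, and it is positive exactly when $i<j$. So the $w_j$ form a $1$-chain with ends at distance $2^k-1=n_\mu$. ∎

The upper bound in Corollary 5 follows from Theorems 1 and 4. The lower bound follows by applying Lemma 16 to this $1$-chain, with the largest integer below $\ell$ as the number of repetitions.

## 6 Extensions and Discussion

We showed that, for every class of finite Littlestone dimension, bounded label noise can be removed from the learner's behavior with high probability. The leading term of the mistake bound is the best possible in terms of the dimension, and the additional cost does not grow with the horizon.

**Invariant predictors.** The proof gives more than equal predictions. With probability $1-\delta$, the distributions $Q_i$, and hence the predictors on the whole domain, are those of the clean run. On this event the predictor changes fewer than $4d$ times.

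**Randomized learners.** One could allow private randomness, fix the noise rate at $\gamma$, and require only that each target have some prediction sequence of probability at least $1-\delta$. The proof of Lemma 16 applies verbatim to the mistakes of that sequence. These relaxations therefore do not remove the exponential cost.

**Adaptive environments.** Theorem 1 remains true if each instance is a function of the learner's earlier predictions. The clean run then determines one instance sequence, and the noisy run follows it as long as no test fails. Our proof does not cover instances that depend directly on earlier noisy labels.

**Comparison to batch learning.** The proof of Lemma 16 also applies to a procedure that sees all $kn$ noisy labels before correcting any of them. A total class of infinite Littlestone dimension contains thresholds on $n$ points for every $n$ (a theorem of Shelah; see Alon et al. [2019]). For such a class and $\delta<\gamma$, every invariant procedure leaves half of the labels wrong on some sample of each size. Together with Theorem 1, this shows that for total classes and $\delta<\gamma$, invariant correction of a fixed sample with a vanishing fraction of errors is possible exactly when the Littlestone dimension is finite. Finite VC dimension does not suffice.

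**Computational complexity.** Algorithm 2 enumerates many sets and computes Littlestone dimensions. We make no claim of efficiency.

**Open Questions.** The main open question is to determine the coefficient of $\ln(1/\delta)$ for every class up to a constant factor. Our bounds leave a factor of $d$. It would also be interesting to know whether thresholds have the largest stretch among classes of a given dimension, and whether the logarithm in the exponent of Theorem 4 can be removed.
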